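# Logarithmic Mistake Bounds for Noisy Kernel Regression with Adaptive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online regression in a Hilbert space with noisy labels, where each input may depend on all earlier labels. Over $T$ rounds, the cumulative squared error grows as $\sqrt T$ in the worst case. We show that errors of a fixed size can nevertheless be made rare. A deterministic polynomial-time algorithm misses the regression function by more than $\gamma$ in only $O(\gamma^{-4}\log T)$ rounds, for all $\gamma$ at once and in any dimension. The precise bound is minimax optimal up to constants in all parameters, whereas ridge regression and stochastic gradient descent make $\Omega(\sqrt T)$ such errors. As a consequence, $K$-armed linear contextual bandits in unrestricted dimension admit regret $O((K\log K)^{1/4}T^{3/4})$. This closes, up to $(\log K)^{1/4}$, the gap left by Abe and Long (1999).

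## 1 Introduction

Online least-squares methods are a basic component of sequential decision making. In bandit problems, active learning and forecasting, they are run on *adaptive* inputs, which depend on the labels seen so far and therefore on the past noise.

Their accuracy is usually measured by the cumulative squared distance to the regression function. For linear functions of bounded norm in unrestricted dimension, the optimal order of this loss is $\sqrt T$, and gradient descent attains it (Cesa-Bianchi et al., 1996). Many decisions, however, only require predictions that are correct up to a tolerance $\gamma$, such as a classification margin or a gap between actions. The relevant quantity is then the number of *mistakes*, that is, of rounds with an error above $\gamma$. The loss bound gives $O(\sqrt T/\gamma^2)$ mistakes. Three ways of doing better are known, and each has a cost.

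First, one may restrict the dimension. Self-normalized inequalities (Abbasi-Yadkori et al., 2011) and the margin bounds of Dekel et al. (2012) allow adaptive inputs, but they involve a log-determinant of the kernel matrix, which may grow polynomially with $T$. Vakili et al. (2021) asked whether this term can be removed from pointwise confidence intervals. Lattimore (2023) showed, in continuous time, that it cannot (see also Hu and Simchi-Levi, 2026).

Second, one may assume that the inputs do not depend on the noise, as in Cesa-Bianchi et al. (2009). The variance term of a linear estimator then concentrates at each point. If the amount of smoothing is tied to the tolerance, this term exceeds the tolerance with exponentially small probability. This technique gives exponential rates for i.i.d. classification (Audibert and Tsybakov, 2007; Pillaud-Vivien et al., 2018). The concentration fails for adaptive inputs.

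Third, one may give up efficiency. For classification with margin $\gamma$, the method of Ben-David et al. (2009) makes a logarithmic number of mistakes by aggregating $T^{O(1/\gamma^2)}$ experts. For the related problem of margin halfspaces with random label flips, there is evidence that efficient algorithms cannot reach the optimal rate (Diakonikolas et al., 2023).

This leaves the following question: *with adaptive inputs and no restriction on the dimension, can an algorithm running in time polynomial in $T$ and $1/\gamma$ make only logarithmically many mistakes?* We show that it can, and that adaptivity costs only a constant factor in the minimax number of mistakes.

Section 2 gives the set-up, and Section 3 shows that the standard methods fail. Section 4 presents the algorithm and its deviation inequality. Section 5 derives the optimal mistake bound and applies it to classification and bandits. All proofs are in the Appendix.

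**Main contributions.** (a) Theorems 4 and 5 determine the minimax number of mistakes, and attain it efficiently. (b) They rest on Theorem 3, a deviation inequality for a stochastic gradient recursion trained on its own corrected predictions. (c) Theorem 7 lowers the dimension-free regret of linear contextual bandits from $K^{1/2}T^{3/4}$ to $(K\log K)^{1/4}T^{3/4}$, where the exponents of $K$ and $T$ are optimal.

## 2 Problem Set-up

### 2.1 General assumptions

Let $\mathcal H$ be a separable real Hilbert space. In round $t=1,\dots,T$, the learner sees $x_t\in\mathcal H$, predicts $\hat y_t$, and then sees $y_t$. In kernel methods, $x_t$ is the feature vector of the $t$-th input. Let $(\mathcal F_t)_{t\ge0}$ be a filtration.

**(A1)** *The input $x_t$ is $\mathcal F_{t-1}$-measurable and $\|x_t\|\le1$.*

**(A2)** *The label $y_t$ is $\mathcal F_t$-measurable and lies in $[-1,1]$.*

The inputs may thus be chosen by an adversary who knows the algorithm and the entire past. We write $f_t=\mathbb E(y_t\mid\mathcal F_{t-1})$ and $\xi_t=y_t-f_t$. By Hoeffding's lemma, every bounded sequence $(a_t)$ with $a_t$ measurable with respect to $\mathcal F_{t-1}$ satisfies

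$$\mathbb E\exp\Big(\sum_t a_t\xi_t-\frac12\sum_t a_t^2\Big)\le1. \tag{1}$$

We call such a sequence *predictable*. Our last assumption is not needed for Theorem 3.

**(A3)** *There is $w_*\in\mathcal H$ with $\|w_*\|\le B$ such that $f_t=\langle w_*,x_t\rangle$ for all $t$.*

We regard $y,\hat y,f,\xi$ as vectors of $\mathbb R^T$ with the Euclidean norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.2 From losses to mistakes

For $\gamma>0$, define

$$M(\gamma)=\#\{t:|\hat y_t-f_t|>\gamma\},\qquad \mathcal E(\gamma)=\sum_{t=1}^T\big(|\hat y_t-f_t|-\gamma\big)_+^2 .$$

Then $M(\gamma)\le4\,\mathcal E(\gamma/2)/\gamma^2$. We will bound $\mathcal E(\gamma)$ directly, since the squared loss $\mathcal E(0)$ is too large.

## 3 Concrete Examples of Adaptive Inputs

In autoregression, $x_t$ is a function of the last few labels. In a contextual bandit, $x_t$ is the feature vector of the chosen action, so it is adaptive even when the contexts are i.i.d. An adversary can go further and point $x_t$ along the noise stored in the current estimate, which defeats the two standard methods (proof in Appendix A).

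**Proposition 1.** *Let $\dim\mathcal H=\infty$, $B=1$ and $T\ge8$. Consider online ridge regression with any fixed parameter $\lambda>0$, or stochastic gradient descent (SGD) started at $0$ with any constant step-size $\eta\in(0,1]$, with or without projection on the unit ball. The parameter may depend on $T$. Then there is a process satisfying (A1)–(A3) for which $M(1/4)\ge c\sqrt T$ almost surely.*

## 4 Stochastic Gradient Descent on Corrected Predictions

### 4.1 Reformulation as a linear smoother

SGD with step-size $\eta\in(0,1]$ and targets $u_1,\dots,u_T$ is the recursion

$$w_1=0,\qquad w_{t+1}=w_t+\eta\big(u_t-\langle w_t,x_t\rangle\big)x_t. \tag{2}$$

Let $\Pi_t=I-\eta\,x_t\otimes x_t$. Unrolling (2) gives $\langle w_t,x_t\rangle=(Au)_t$, where $A\in\mathbb R^{T\times T}$ is strictly lower triangular, with

$$A_{ts}=\eta\,\langle x_t,\Pi_{t-1}\cdots\Pi_{s+1}x_s\rangle\qquad(s<t).$$

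Let $L$ be the strictly lower triangular part of the Gram matrix $(\langle x_t,x_s\rangle)_{t,s}$, and set

$$D=\inf_{w\in\mathcal H}\Big\{\frac{\|w\|^2}{2\eta}+\sum_t\big(f_t-\langle w,x_t\rangle\big)^2\Big\}.$$

The next lemma is deterministic. It is a matrix form of the classical analysis of gradient descent (Cesa-Bianchi et al., 1996), and is proved in Appendix B.

**Lemma 2.** *If $\|x_t\|\le1$ for all $t$, then:*

1. *$(I+\eta L)(I-A)=I$;*
2. *$|A_{ts}|\le\eta$, and every row and every column of $A$ has squared norm at most $\eta$;*
3. *$\|A\|_{\rm op}\le1$;*
4. *$\langle v,f\rangle-\langle v,(I+\eta L)v\rangle\le D-\frac14\|v\|^2$ for all $v\in\mathbb R^T$.*

Ordinary SGD uses $u=y$, and its error is $(I-A)f-A\xi$. For fixed inputs, each $(A\xi)_t$ is sub-Gaussian with variance parameter $\eta$. For adaptive inputs this fails, because the weight $A_{ts}$ of $\xi_s$ depends on inputs chosen after $\xi_s$ was revealed.

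The *columns* of $A$, in contrast, are predictable, so $A^\top\xi$ still concentrates. But $A^\top$ describes SGD run backward in time, and cannot be used to predict. We therefore build a forward algorithm whose error can be decomposed through $A^\top$.

### 4.2 The recursion

The algorithm takes a tolerance $\gamma\in(0,1]$ and a parameter $\ell\ge1$, and sets

$$\eta=\frac{\gamma^2}{64\ell},\qquad\kappa=\frac{4\ell}{\gamma},\qquad\omega=\frac{e^{-\ell}}{\kappa^2}. \tag{3}$$

Each index $s$ carries two weights $W_s^+$ and $W_s^-$, both initially equal to $\omega$. Starting from $w_1=0$, round $t$ proceeds as follows.

1. Receive $x_t$. Compute row $t$ of $A$ and the correction $g_t=\kappa\sum_{s<t}A_{ts}(W_s^+-W_s^-)$.
2. Predict $\hat y_t$, the projection of $\langle w_t,x_t\rangle+g_t$ on $[-1,1]$.
3. Perform the step (2) with target $u_t=\hat y_t$.
4. Receive $y_t$. For each $s<t$, multiply $W_s^\pm$ by $1\pm\kappa A_{ts}(y_t-\hat y_t)$.

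The labels act only through the weights. One can view $W_s^\pm$ as the capital of a gambler who bets that the residuals are correlated with column $s$. The multiplicative update is that of Cesa-Bianchi et al. (2007), and predicting so as to limit the capital of gamblers is the principle of defensive forecasting (Vovk et al., 2005). Predictable weights generated like the columns of $A$ were used by Deshpande et al. (2018) to debias least squares in fixed directions.

By Lemma 2, $A=\eta L(I-A)$, so row $t$ follows from the earlier rows with $t-1$ kernel evaluations and $O(t^2)$ arithmetic operations. This is the cost of online kernel ridge regression. In $\mathbb R^d$, storing the vectors $\Pi_{t-1}\cdots\Pi_{s+1}x_s$ gives a cost of $O(td)$.

### 4.3 Deviation inequality

**Theorem 3.** *Assume (A1) and (A2), and let $\delta\in(0,1)$. With probability at least $1-\delta$, the recursion of Section 4.2 satisfies*

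$$\mathcal E(\gamma)\le\inf_{w\in\mathcal H}\Big\{\frac{320\,\ell\,\|w\|^2}{\gamma^2}+10\sum_t\big(f_t-\langle w,x_t\rangle\big)^2\Big\}+4\gamma^2Te^{-\ell}+70\log\frac2\delta .$$

*In particular, under (A3) and with $\ell=\log(e+\gamma^4T/B^2)$,*

$$\mathcal E(\gamma)\le\frac{324\,B^2}{\gamma^2}\log\Big(e+\frac{\gamma^4T}{B^2}\Big)+70\log\frac2\delta. \tag{4}$$

Some comments on this result:

- The proof (Appendix C) writes the error $r=f-\hat y$ as
$$r=(I-A)^\top r+A^\top(y-\hat y)-A^\top\xi. \tag{5}$$
The last term concentrates. The middle term is controlled by the total capital. A single energy inequality bounds both this capital and the first term.
- The term linear in $T$ is exponentially small in $\ell$, while the cost of learning $w$ is linear in $\ell$. Balancing the two gives the logarithm in (4).
- The regression function need not be linear, and $w$ may be chosen in hindsight.

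## 5 Optimal Mistake Bounds and Applications

### 5.1 All tolerances at once

Define

$$\Psi(\gamma,\delta)=\frac{B^2}{\gamma^4}\log\Big(e+\frac{\gamma^4T}{B^2}\Big)+\frac{\log(2/\delta)}{\gamma^2}.$$

**Theorem 4.** *There is a deterministic algorithm, taking $B$ and $T$ as inputs and using $O(t^2\log(2T))$ operations in round $t$, with the following property. Under (A1)–(A3), for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$M(\gamma)\le C\min\{T,\Psi(\gamma,\delta)\}\qquad\text{for all }\gamma>0.$$

**Theorem 5.** *Let $\dim\mathcal H=\infty$, $0<\Delta\le\min(1,B)/4$ and $0<\delta\le1/16$. For every learner, possibly randomized, there is a process satisfying (A1)–(A3), with deterministic inputs, labels $\pm1$ and $|f_t|=\Delta$, such that with probability at least $\delta$,*

$$M(\Delta/2)\ge\#\{t:\operatorname{sign}\hat y_t\ne\operatorname{sign}f_t\}\ge c\min\{T,\Psi(\Delta,\delta)\}.$$

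Here $\operatorname{sign}0=1$. Both theorems are proved in Appendix D. They have the following consequences.

- Since $\Psi(\Delta,\delta)\ge\Psi(\Delta/2,\delta)/16$, Theorem 4 is optimal in $T$, $B$, $\gamma$ and $\delta$, for $\gamma\le\min(1,B)/8$ and $\delta\le1/16$.
- The lower bound uses fixed inputs and allows unlimited computation. Adaptivity and polynomial time therefore cost only a constant factor.
- The upper bound implies $M(\gamma)\le CB^2\gamma^{-4}\log(2T/\delta)$. The $k$-th largest error is thus at most $C(B^2\log(2T/\delta)/k)^{1/4}$.

### 5.2 Classification

For labels $\pm1$, the cumulative excess error of $\operatorname{sign}\hat y_t$ over the Bayes classifier is

$$\mathcal R_T=\sum_t|f_t|\,\mathbf 1\{\operatorname{sign}\hat y_t\ne\operatorname{sign}f_t\}.$$

Let $T_u$ be the expected number of rounds with $0<|f_t|<u$.

**Corollary 6.** *Under (A1)–(A3), the algorithm of Theorem 4 satisfies*

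$$\mathbb E\,\mathcal R_T\le\inf_{u>0}\Big\{uT_u+\frac{CB^2}{u^3}\log\Big(e+\frac{u^4T}{B^2}\Big)\Big\}.$$

- The bound has the form of that of Dekel et al. (2012), with no log-determinant.
- Under a hard margin $|f_t|\ge\Delta$, it is $O(B^2\Delta^{-3}\log(e+\Delta^4T/B^2))$. This matches Theorem 5 when $T\ge B^2/\Delta^4$.
- If $B=1$ and $T_u\le Tu^\alpha$, it is $T^{3/(4+\alpha)}$ up to a logarithm. Going through the squared loss gives $T^{(3+\alpha)/(4+2\alpha)}$, which is never below $\sqrt T$.

### 5.3 Contextual bandits

In round $t$, an adaptive adversary offers $K\ge2$ vectors $x_{t,1},\dots,x_{t,K}$ in the unit ball. The learner picks an action $a_t$ and receives a reward in $[-1,1]$. Action $a$ has conditional mean reward $\langle w_*,x_{t,a}\rangle\in[-1,1]$, where $\|w_*\|\le B$. Let

$$\Delta_t=\max_a\langle w_*,x_{t,a}-x_{t,a_t}\rangle,\qquad \mathrm{Reg}_T=\mathbb E\sum_t\Delta_t.$$

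We say that the problem *has gap $\Delta$* if, in every round, each action is either optimal or worse than optimal by at least $\Delta$.

**Theorem 7.** *For every $0<\gamma\le\min(1,B)$, a polynomial-time algorithm achieves*

$$\mathbb E\sum_t(\Delta_t-2\gamma)_+\le\frac{30B}{\gamma}\sqrt{KT\log\Big(e+\frac{\gamma^4T}{B^2}\Big)}. \tag{6}$$

*Suitable choices of $\gamma$ give the following bounds.*

*(a) With no further assumption, $\mathrm{Reg}_T\le CB^{1/2}(K\log K)^{1/4}T^{3/4}$.*

*(b) With gap $\Delta\le\min(1,B)/4$, $\mathrm{Reg}_T\le C(B/\Delta)\sqrt{KT\log(e+\Delta^4T/B^2)}$.*

*Conversely, let $\dim\mathcal H=\infty$, $\Delta\le\min(1,B)/4$ and $T\ge KB^2/\Delta^4$. Every algorithm has $\mathrm{Reg}_T\ge c(B/\Delta)\sqrt{KT}$ on some problem with gap $\Delta$.*

Corollary 6 and Theorem 7 are proved in Appendix E.

- For $B=1$, Abe and Long (1999) proved an upper bound $O(K^{1/2}T^{3/4})$ and a lower bound $\Omega(K^{1/4}T^{3/4})$. The reduction of Foster and Rakhlin (2020) gives the same upper bound, and we know of no improvement. Part (a) shows that the lower bound has the correct exponent. That lower bound is also the case $\Delta=(KB^2/T)^{1/4}$ of the converse.
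- We keep the exploration rule of these two papers and change the regression method. In their analysis, errors of size $\gamma$ in every round cost $\sqrt K\gamma T$. In (6) they cost $2\gamma T$.

## 6 Conclusion

We have determined how many errors of a given size are unavoidable in noisy linear regression with adaptive inputs and unrestricted dimension. A polynomial-time recursion attains this number, and it also yields the optimal exponents for dimension-free contextual bandits.

Several questions remain. (a) We do not know whether the factor $(\log K)^{1/4}$ in Theorem 7(a), or the logarithm in Theorem 7(b), is necessary. (b) The recursion keeps two weights per past round, and a version whose memory does not grow with $t$ would be useful. (c) The decomposition (5) relies on linearity, so the logistic model would require a different argument.

# Appendix

Appendix A treats ridge regression and ordinary SGD. Appendix B proves the properties of the smoother, and Appendix C the deviation inequality. Appendix D contains the upper and lower mistake bounds, and Appendix E the applications.

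## A Failure of the standard methods: proof of Proposition 1

For ridge regression, $w_t$ minimizes $\sum_{s<t}(y_s-\langle w,x_s\rangle)^2+\lambda\|w\|^2$. Put $k=\lceil1+\lambda\rceil\ge2$.

**Strong smoothing.** Suppose that $k>\sqrt T/3$ for ridge regression, or that $\eta\le1/\sqrt T$ for SGD. Let $x_t=w_*$ be a unit vector and $y_t=1$. The predictions are respectively $(t-1)/(t-1+\lambda)$ and $1-(1-\eta)^{t-1}$. They are at most $1/2$ for $t\le k-1$, respectively $t\le1+1/(2\eta)$. This gives $c\sqrt T$ mistakes.

In the remaining cases, let $w_*=0$ and let the labels be independent uniform signs.

**Ridge regression with $k\le\sqrt T/3$.** Use blocks of $4k^2+k\le5k^2$ rounds, placed in mutually orthogonal subspaces. In each block, present $4k^2$ orthonormal vectors $e_s$, and then present $v=\frac1{2k}\sum_sy_se_s$ a total of $k$ times. After $j<k$ presentations of $v$, with label sum $S_j$, the prediction at $v$ is

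$$\frac{2k+S_j}{1+\lambda+j}\ge\frac{2k-j}{k+j}\ge\frac12 .$$

There are at least $T/(10k^2)$ complete blocks, hence at least $T/(10k)\ge c\sqrt T$ mistakes.

**SGD with $\eta>1/\sqrt T$.** If $\|w_t\|<1/2$, present a unit vector orthogonal to $w_t$. This adds $\eta^2$ to the squared norm. Otherwise present $w_t/\|w_t\|$. This causes a mistake and leaves a norm of at least $(1-3\eta)/2$, hence a squared norm of at least $1/4-3\eta/2$. Projection never brings a norm below $1$, so it does not affect the argument.

The first mistake occurs by round $T/4+2$, and consecutive mistakes are at most $\lceil3/(2\eta)\rceil+1\le4/\eta$ rounds apart. This gives at least $\eta T/8\ge\sqrt T/8$ mistakes. ∎

## B Properties of the smoother: proof of Lemma 2

*Item 1.* By (2), $w_t=\eta\sum_{s<t}(u_s-(Au)_s)x_s$. Taking the inner product with $x_t$ gives $Au=\eta L(I-A)u$ for every $u$, which is the claim.

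*Item 2.* For any $z\in\mathcal H$,

$$\|\Pi_tz\|^2\le\|z\|^2-(2\eta-\eta^2)\langle x_t,z\rangle^2\le\|z\|^2-\eta\langle x_t,z\rangle^2 .$$

Thus each $\Pi_t$ is a contraction, and $|A_{ts}|\le\eta$. Apply the inequality to $z=\Pi_{t-1}\cdots\Pi_{s+1}x_s$ and sum over $t>s$. The sum telescopes and gives $\sum_tA_{ts}^2/\eta\le\|x_s\|^2\le1$. For rows, write $A_{ts}=\eta\langle\Pi_{s+1}\cdots\Pi_{t-1}x_t,x_s\rangle$ and telescope over decreasing $s$.

*Item 3.* The Gram matrix equals $L+L^\top$ plus a diagonal matrix with entries at most $1$. Hence, for every $v\in\mathbb R^T$,

$$\langle v,(I+\eta L)v\rangle\ge\frac12\|v\|^2+\frac\eta2\Big\|\sum_tv_tx_t\Big\|^2. \tag{7}$$

Given $u$, let $v=(I-A)u$, so that $u=(I+\eta L)v$. Then (7) gives $\|Au\|^2=\|u\|^2-2\langle u,v\rangle+\|v\|^2\le\|u\|^2$.

*Item 4.* For any $w$, split $f_t=\langle w,x_t\rangle+(f_t-\langle w,x_t\rangle)$. Young's inequality gives

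$$\langle v,f\rangle\le\frac{\|w\|^2}{2\eta}+\frac\eta2\Big\|\sum_tv_tx_t\Big\|^2+\sum_t\big(f_t-\langle w,x_t\rangle\big)^2+\frac14\|v\|^2 .$$

Subtract (7) and take the infimum over $w$. ∎

## C Deviation inequality: proof of Theorem 3

**Notation.** Set

$$r=f-\hat y,\quad h=(I-A)\hat y,\quad b=(I-A)^\top r,\quad R=A^\top(y-\hat y),\quad N=A^\top\xi .$$

Then (5) reads $r=b+R-N$. The targets of (2) are $\hat y$, so $h_t=\hat y_t-\langle w_t,x_t\rangle$, and $h$ is predictable. Let $\Phi_t=\sum_{s=1}^T(W_s^++W_s^-)$ be the total capital after round $t$. From (3),

$$\kappa\eta=\frac\gamma{16},\qquad4\kappa^2\eta=\ell,\qquad\Phi_0=2T\omega\le\frac{\gamma^2Te^{-\ell}}8 .$$

We bound $b$, $R$ and $N$ in turn.

**Lemma 8.** *With probability at least $1-\delta$, $\ \Phi_T+\frac18\|b\|^2\le\Phi_0+D+4\log(1/\delta)$.*

*Proof.* Step 4 of the algorithm gives $\Phi_t-\Phi_{t-1}=g_t(y_t-\hat y_t)$. Since $\hat y_t$ is the projection of $\langle w_t,x_t\rangle+g_t$ on an interval containing $y_t$, we have $(g_t-h_t)(y_t-\hat y_t)\le0$. Summing over $t$,

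$$\Phi_T-\Phi_0\le\langle h,y-\hat y\rangle=\langle h,r\rangle+\langle h,\xi\rangle. \tag{8}$$

We apply item 4 of Lemma 2 twice, and obtain the same left-hand side both times.

- For $v=h$, we have $(I+\eta L)h=\hat y$. The left-hand side is $\langle h,f-\hat y\rangle=\langle h,r\rangle$.
- For $v=b$, we have $(I+\eta L)^\top b=r$. The left-hand side is $\langle b,f-r\rangle=\langle b,\hat y\rangle=\langle r,(I-A)\hat y\rangle=\langle h,r\rangle$.

Averaging the two inequalities gives

$$\langle h,r\rangle\le D-\tfrac18\|h\|^2-\tfrac18\|b\|^2 .$$

By (1) with $a=h/4$ and Markov's inequality, $\langle h,\xi\rangle\le\frac18\|h\|^2+4\log(1/\delta)$ with probability at least $1-\delta$. Insert both bounds in (8). ∎

**Lemma 9.** *Almost surely, $\sum_s(|R_s|-\gamma/2)_+^2\le\Phi_T$.*

*Proof.* Fix $s$ and let $z_t=\pm\kappa A_{ts}(y_t-\hat y_t)$. By item 2 of Lemma 2, $|z_t|\le2\kappa\eta\le1/2$ and $\sum_tz_t^2\le4\kappa^2\eta=\ell$. In particular, all weights stay positive. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the final weights satisfy

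$$W_s^++W_s^-\ge\omega\, e^{\kappa|R_s|-\ell}.$$

Suppose that $|R_s|=\gamma/2+u$ with $u\ge0$. As $\kappa\gamma/2=2\ell$, the right-hand side equals $\kappa^{-2}e^{\kappa u}$, which is at least $u^2$. Sum over $s$. ∎

**Lemma 10.** *With probability at least $1-\delta$,*

$$\sum_s(|N_s|-\gamma/2)_+^2\le\tfrac3{16}\gamma^2Te^{-\ell}+3\log(1/\delta).$$

*Proof.* We use a PAC-Bayesian change of measure (see Catoni, 2007). For fixed $\theta\in\mathbb R^T$, the sequence $A\theta$ is predictable, because row $t$ of $A$ depends only on $x_1,\dots,x_t$. By (1), the function $H(\theta)=\langle\theta,N\rangle-\frac12\|A\theta\|^2$ satisfies $\mathbb Ee^{H(\theta)}\le1$.

Put $\theta_s=\kappa(Z_s^+-Z_s^-)$. Let $\pi$ be the law under which the $2T$ variables $Z_s^\pm$ are independent Poisson variables with mean $\nu=\gamma e^{-\ell}/\kappa$. By Fubini's theorem and Markov's inequality, $\mathbb E_\pi e^H\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives

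$$\mathbb E_QH\le\mathrm{KL}(Q\|\pi)+\log(1/\delta) \tag{9}$$

simultaneously for all laws $Q$ with finite second moments.

Take any $a\in[0,\infty)^T$. Define $Q$ by raising, for each $s$, the mean of $Z_s^{\operatorname{sign}N_s}$ from $\nu$ to $\nu+a_s/\kappa$. Under $Q$, the $\theta_s$ are independent, with means $a_s\operatorname{sign}N_s$ and variances $2\kappa^2\nu+\kappa a_s$. Items 2 and 3 of Lemma 2 give

$$\mathbb E_Q\|A\theta\|^2\le\|a\|^2+\eta\sum_s(2\kappa^2\nu+\kappa a_s)=\|a\|^2+\frac{\gamma^2Te^{-\ell}}8+\frac\gamma{16}\sum_sa_s .$$

The divergence of a Poisson law of mean $\nu+q$ from one of mean $\nu$ is $(\nu+q)\log(1+q/\nu)-q\le q\log(1+q/\nu)$. Therefore

$$\mathrm{KL}(Q\|\pi)\le\sum_s\frac{a_s}\kappa\log\Big(1+\frac{a_se^\ell}\gamma\Big)\le\sum_s\frac{a_s}\kappa\Big(\ell+\frac{a_s}\gamma\Big)\le\frac\gamma4\sum_sa_s+\frac14\|a\|^2 .$$

Since $\gamma/4+\gamma/32\le\gamma/2$, inequality (9) yields

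$$\sum_sa_s\big(|N_s|-\gamma/2\big)-\frac34\|a\|^2\le\frac{\gamma^2Te^{-\ell}}{16}+\log\frac1\delta .$$

Choose $a_s=\frac23(|N_s|-\gamma/2)_+$. ∎

**Proof of Theorem 3.** From $r=b+R-N$, we have

$$(|r_t|-\gamma)_+\le|b_t|+(|R_t|-\gamma/2)_++(|N_t|-\gamma/2)_+ .$$

By the Cauchy–Schwarz inequality, $(\alpha_1+\alpha_2+\alpha_3)^2\le10(\alpha_1^2/8+\alpha_2^2+\alpha_3^2)$. Sum over $t$ and apply the three lemmas, with $\delta/2$ in Lemmas 8 and 10. With probability at least $1-\delta$,

$$\mathcal E(\gamma)\le10\Big(D+\tfrac5{16}\gamma^2Te^{-\ell}+7\log\frac2\delta\Big).$$

As $1/(2\eta)=32\ell/\gamma^2$, this proves the first claim. For (4), take $w=w_*$ and note that $\gamma^2Te^{-\ell}\le B^2/\gamma^2$. ∎

## D Optimal mistake bounds

### D.1 Upper bound: proof of Theorem 4

We combine several tolerances by intersecting intervals, as in Goldenshluger and Nemirovski (1997). Write $\Psi(\gamma)$ for $\Psi(\gamma,\delta)$. Since $\log(e+16z)\le4\log(e+z)$ for $z\ge0$,

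$$\Psi(2\gamma)\le\Psi(\gamma)/4,\qquad\Psi(\gamma/\rho)\le\rho^4\Psi(\gamma)\quad(\rho\ge1). \tag{10}$$

**The algorithm.** Let $J=\lceil\frac14\log_2T\rceil$ and $\gamma_j=2^{-j}\min(1,B)$ for $0\le j\le J$. For each $j\ge1$, run a separate copy of the recursion, with tolerance $\gamma_j/2$ and $\ell=\log(e+\gamma_j^4T/B^2)$. Call its predictions $\hat y_t^j$, and put $\hat y_t^0=0$. Let $I_t^j=[\hat y_t^j-\gamma_j,\hat y_t^j+\gamma_j]$. Output the midpoint of $I_t^0\cap\dots\cap I_t^j$, for the largest $j$ such that this set is nonempty.

**One tolerance.** Let $F_j=\#\{t:f_t\notin I_t^j\}$. We have $F_0=0$, since $|f_t|\le\min(1,B)$. Apply Theorem 3 to copy $j$ with failure probability $2^{-j}\delta$. With probability at least $1-\delta$, for all $1\le j\le J$,

$$F_j\le\frac4{\gamma_j^2}\Big(\frac{1281B^2}{\gamma_j^2}\log\Big(e+\frac{\gamma_j^4T}{B^2}\Big)+70\log\frac2\delta+70j\Big)\le C\Psi(\gamma_j),$$

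where we used $j\le4^j\le B^2/\gamma_j^2$.

**All tolerances.** If $f_t\in I_t^i$ for all $i\le j$, the output lies in $I_t^j$, so its error is at most $2\gamma_j$. There are three cases.

- If $\gamma\ge2\gamma_0$, then $M(\gamma)=0$.
- If $2\gamma_j\le\gamma<4\gamma_j$ with $1\le j\le J$, then (10) gives $M(\gamma)\le\sum_{i\le j}F_i\le C\Psi(\gamma_j)\le C\Psi(\gamma)$.
- If $\gamma<2\gamma_J$, then $\gamma^4T\le16B^2$, so $M(\gamma)\le T\le16\Psi(\gamma)$. ∎

### D.2 Lower bound: proof of Theorem 5

We hide a few positive inputs among many negative ones, as in Massart and Nédélec (2006). The information inequalities used below are in Tsybakov (2009, Chapter 2).

Let $e_0,e_1,\dots$ be orthonormal, and set

$$k_0=\Big\lfloor\frac{B^2}{10\Delta^2}\Big\rfloor\ge\frac{B^2}{20\Delta^2},\qquad v_i=\frac{e_0+e_i}{\sqrt2},\qquad w_S=\sqrt2\,\Delta\Big(2\sum_{i\in S}e_i-e_0\Big).$$

If $|S|\le k_0$, then $\|w_S\|^2\le10\Delta^2k_0\le B^2$. Moreover, $\langle w_S,v_i\rangle$ equals $\Delta$ for $i\in S$ and $-\Delta$ otherwise. The divergence between two signs with means $\Delta$ and $-\Delta$ is $\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2$.

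A wrong sign implies an error of at least $\Delta$, which gives the first inequality of the theorem. For the second, it suffices to treat the two terms of $\Psi$ separately.

**The confidence term.** Present $v_1$ in every round, with $S=\emptyset$ or $S=\{1\}$. Let $m=\min\{T,\lfloor\log(1/\delta)/(8\Delta^2)\rfloor\}$. Apply the Bretagnolle–Huber inequality, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$, to the event that at least half of the first $m$ predicted signs are positive. Under one of the two choices of $S$, at least $m/2$ signs are wrong with probability at least

$$\tfrac14e^{-4m\Delta^2}\ge\tfrac14\sqrt\delta\ge\delta .$$

This gives the bound $c\min\{T,\log(2/\delta)/\Delta^2\}$. When $\Delta^2T<2^{16}$, that bound is of order $T$ and the theorem follows.

**The main term.** Assume that $\Delta^2T\ge2^{16}$, and set

$$k=\min\{k_0,\lfloor2^{-16}\Delta^2T\rfloor\},\quad z=\frac{\Delta^2T}k,\quad n=\lceil\sqrt z\,\rceil,\quad m=\Big\lfloor\frac{\log n}{32\Delta^2}\Big\rfloor .$$

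Then $n\ge256$, $knm\le T$ and $m\ge\log z/(128\Delta^2)$. Form $k$ disjoint groups of $n$ indices, and let $S$ contain one independent uniform index from each group. Present each of the $kn$ vectors $m$ times, and fill any remaining rounds with an unused $v_i$.

Fix a group. Comparing with the law under which all its means are $-\Delta$, the mutual information between its hidden index and the data is at most $4m\Delta^2\le\frac18\log n$. By Fano's inequality, any guess of this index is correct with probability at most $\frac18+\frac{\log2}{\log n}\le\frac14$.

If the learner gets fewer than $m/2$ signs wrong in this group, the hidden index is the only one with a majority of positive predictions. This event therefore has probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least $k/2$ groups contain $m/2$ or more wrong signs. The same then holds for some fixed $S$, and the number of wrong signs is at least

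$$\frac{km}4\ge\frac{k\log z}{512\Delta^2}.$$

If $k<k_0$, then $k\ge2^{-17}\Delta^2T$, and this is at least $cT$. If $k=k_0$, then $z\ge\max\{2^{16},10\Delta^4T/B^2\}$, and it is at least $cB^2\Delta^{-4}\log(e+\Delta^4T/B^2)$. ∎

## E Applications

### E.1 Classification: proof of Corollary 6

Rounds with $|f_t|<u$ contribute at most $uT_u$ in expectation. If $u>B$ there are no other rounds, so assume that $u\le B$. A wrong sign implies $|\hat y_t-f_t|\ge|f_t|$. Hence the rounds with $2^iu\le|f_t|<2^{i+1}u$ contribute at most $2^{i+1}u\,M(2^{i-1}u)$.

Integrating the tail bound of Theorem 4 gives $\mathbb EM(\gamma)\le C\Psi(\gamma,1/2)$. By (10), the expected sum over $i\ge0$ is at most $Cu\Psi(u,1/2)$. Since $u\le B$, this is at most $CB^2u^{-3}\log(e+u^4T/B^2)$. ∎

### E.2 Contextual bandits: proof of Theorem 7

**The algorithm.** Run the recursion with tolerance $\gamma$ and $\ell=\log(e+\gamma^4T/B^2)$ on the chosen vectors $x_{t,a_t}$ and their rewards. Assumptions (A1)–(A3) hold once $a_t$ is included in $\mathcal F_{t-1}$. Integrating (4) and using $\gamma\le B$ gives

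$$\mathbb E\,\mathcal E(\gamma)\le\bar{\mathcal E}:=450\,\ell B^2/\gamma^2 .$$

Fix a round and drop the index $t$. Let $\hat y_a$ be the prediction that the recursion would make on input $x_a$, let $\hat a$ maximize it, and put $G_a=\hat y_{\hat a}-\hat y_a$. We use the inverse-gap rule of Abe and Long (1999) and Foster and Rakhlin (2020), with $\lambda=(8KT/\bar{\mathcal E})^{1/2}$. It plays each $a\ne\hat a$ with probability $p_a=1/(K+\lambda G_a)$, and plays $\hat a$ otherwise. Then $1/p_a\le K+\lambda G_a$ for every $a$, and $\sum_ap_aG_a\le K/\lambda$.

**One round.** We rederive the inequality of Foster and Rakhlin (2020) for this rule. Let $\phi\in\mathbb R^K$ have maximizer $a^*$, and let $\varepsilon=\phi-\hat y$. Then

$$\sum_ap_a(\phi_{a^*}-\phi_a)=\sum_ap_aG_a-G_{a^*}+\sum_ap_a\varepsilon_a\Big(\frac{\mathbf 1\{a=a^*\}}{p_a}-1\Big).$$

By Young's inequality, the last sum is at most $\frac\lambda4\sum_ap_a\varepsilon_a^2+\frac1{\lambda p_{a^*}}$. Hence

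$$\sum_ap_a(\phi_{a^*}-\phi_a)\le\frac{2K}\lambda+\frac\lambda4\sum_ap_a\varepsilon_a^2. \tag{11}$$

Now let $\mu_a=\langle w_*,x_a\rangle$, and choose $\phi_a$ as the point of $[\mu_a-\gamma,\mu_a+\gamma]$ closest to $\hat y_a$. Then

$$|\varepsilon_a|=(|\hat y_a-\mu_a|-\gamma)_+,\qquad \phi_{a^*}-\phi_a\ge\big(\max_{a'}\mu_{a'}-\mu_a-2\gamma\big)_+ .$$

Summing (11) over the rounds and taking expectations gives

$$\mathbb E\sum_t(\Delta_t-2\gamma)_+\le\frac{2KT}\lambda+\frac{\lambda\bar{\mathcal E}}4=\sqrt{2KT\bar{\mathcal E}},$$

which is (6).

**Part (a).** Take $\gamma=(B^2K\log K/T)^{1/4}$. If $\gamma>\min(1,B)$, every algorithm has regret at most $2\gamma T$. Otherwise $\ell=\log(e+K\log K)\le C\log K$, and (6) gives

$$\mathrm{Reg}_T\le2\gamma T+\frac{CB}\gamma\sqrt{KT\log K}\le C\gamma T .$$

**Part (b).** Take $\gamma=\Delta/4$. The gap condition gives $\Delta_t\le2(\Delta_t-2\gamma)_+$, and (6) applies.

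**The converse.** Use $k_0$, $v_i$ and $w_S$ from Appendix D.2, with rewards $\pm1$. Set

$$q=\Big\lfloor\sqrt{\frac{32\Delta^2T}{k_0K}}\Big\rfloor\ge17,\qquad n=q(K-1),\qquad m=\Big\lfloor\frac n{32\Delta^2}\Big\rfloor\ge\frac n{64\Delta^2}.$$

Form $k_0$ groups of $q$ contexts. Each context offers the zero vector and $K-1$ vectors $v_i$ of its own, which we call risky. Present each context $m$ times. This takes $k_0qm\le T$ rounds, and the remaining rounds offer only zero vectors. Let $S$ contain one independent uniform index among the $n$ risky actions of each group. The problem has gap $\Delta$.

Fix a group, and fix the hidden indices of the other groups. Let $P_i$ be the law of the interaction when this group's hidden index is $i$, and $P_0$ the law when it has none. Stop the interaction at the $m$-th risky pull in this group, or at time $T$ if there are fewer. Let $\tau_i$ count the pulls of action $i$ up to that time, and let $E_i=\{\tau_i>m/2\}$.

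Since $\sum_i\tau_i\le m$, the events $E_i$ are disjoint. By the chain rule, the stopped laws satisfy $\mathrm{KL}(P_0\|P_i)\le4\Delta^2\mathbb E_0\tau_i$. The inequalities of Pinsker and Jensen then give

$$\frac1n\sum_iP_i(E_i)\le\frac1n+\sqrt{\frac{2\Delta^2m}n}\le\frac34 .$$

Under $P_i$, suppose that the regret in this group is below $m\Delta/2$. Then action $i$ is pulled more than $m/2$ times, and the other risky actions of the group fewer than $m/2$ times in total, so $E_i$ holds. The expected regret in each group is therefore at least $m\Delta/8$. Summing over the groups, some fixed $S$ satisfies

$$\mathrm{Reg}_T\ge\frac{k_0m\Delta}8\ge\frac{k_0q(K-1)}{512\Delta}\ge c\sqrt{k_0KT}\ge\frac{cB}\Delta\sqrt{KT}.\qquad∎$$
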